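\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which Adversarial Losses Are Easier to Estimate\\ than to Learn Under?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider integral probability metrics on the $d$-dimensional torus whose critics $\phi$ satisfy $\int\eta(\cA\phi)\le1$. Here $\cA$ is a homogeneous elliptic differential operator with constant coefficients and order $1\le\gamma<d/2$, and $\eta$ is an even, coercive, convex penalty. The family includes the Wasserstein-$1$ metric for $d\ge3$, as well as Sobolev and Orlicz--Sobolev metrics. For each member we find the minimax exponent for estimating the metric between two $\beta$-H\"older densities. It equals $\min\{1/2,(\beta+\gamma)/(2\beta+d-d/k)\}$ for an explicit $k\in\{2,4,6,\dots,\infty\}$. Estimating the metric is polynomially easier than learning a density under it in exactly two cases: $\eta$ is a quadratic form, or $\cA$ is scalar and the convex conjugate of $\eta$ is a polynomial. In all other cases the plug-in estimator is optimal up to a factor $n^{o(1)}$, and up to a power of $\log n$ if $\eta$ grows at least like a power greater than one. In particular, when $d\ge3$, only quadratic penalties on the gradient give an easy metric.
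\end{abstract}

\section{Introduction}

A class $\cF$ of test functions, or critics, defines the adversarial loss, or integral probability metric,
\begin{align}
d_\cF(f,g):=\sup_{\phi\in\cF}\int\phi\,(f-g)
\end{align}
between densities $f$ and $g$. Suppose that both lie in a H\"older class $\cG_\beta$, and that we observe independent samples $X_1,\dots,X_n$ from $f$ and $Y_1,\dots,Y_n$ from $g$. One may want the number $d_\cF(f,g)$, for instance to evaluate a generative model, or one may want the densities themselves. The two minimax risks are
\begin{align}
\cR_n:=\inf_{\widehat T}\sup_{f,g\in\cG_\beta}\E|\widehat T-d_\cF(f,g)|,
\qquad
\cL_n:=\inf_{\widehat f}\sup_{f\in\cG_\beta}\E\,d_\cF(\widehat f,f).
\end{align}
Plugging in gives $\cR_n\le2\cL_n$. We ask for which critic classes $\cR_n$ is much smaller than $\cL_n$.

The comparison was put forward by \citet{liang2019a}, whose theorem states that for the Wasserstein-$1$ metric one gains at most a factor $\log\log n/\log n$. The proof identifies that metric with a wavelet norm on the hard instances, a step that the Besov embeddings justify only up to constants. The revised version \citep{liang2019b} states the result for metrics defined directly by wavelet coefficients. \citet{nwr2022} treat Wasserstein distances without smoothness. \citet{liang2019a} also announces that some other adversarial losses are much easier to estimate than to learn under, and leaves open where the boundary lies.

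Examples on both sides are known. Quadratic functionals can be estimated faster than the density \citep{bickel1988,singh2018b}. In white noise, the $L_r$ norm of a smooth signal is polynomially easier to estimate than the signal exactly when $r$ is an even integer \citep{lns1999,han2020}; see \citet{gl2020} for norms of a density. These functionals are explicit integrals or sums. An adversarial loss is usually the value of a variational problem with no closed form, and replacing it by an equivalent norm can change the exponent (Remark~\ref{rem:examples}). Some structure on $\cF$ is needed: without any, the sample complexities of evaluation admit no finite taxonomy \citep{aiyer2026}.

We settle the question, at the level of exponents, for critics whose derivatives obey a convex integral constraint,
\begin{align}\label{eq:F}
\cF=\Big\{\phi\in C^\infty(\Omega):\int_\Omega\eta(\cA\phi)\,dx\le1\Big\},
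\end{align}
where $\Omega$ is the torus and $\cA$ is a homogeneous elliptic operator with constant coefficients and order less than $d/2$. Gradient constraints of this kind underlie Wasserstein and Sobolev GANs \citep{adler2018,mroueh2018}. The answer is rigid. If $\cA$ has at least two linearly independent components, as the gradient and the Hessian do, then a polynomial gain is possible if and only if $\eta$ is a quadratic form. If $\cA$ is scalar, as the Laplacian is, then it is possible if and only if the convex conjugate of $\eta$ is a polynomial, whose degree determines the rate.

Most of the work is in the lower bound, which has two new parts. First, we build densities out of thin parallel layers, on which the variational problem can be solved almost exactly. This turns any non-polynomial conjugate of $\eta$ along a suitable line into a hard estimation problem. Second, we show that in two or more variables only quadratic forms have polynomial conjugates along all such lines. Layered constructions and their admissible directions come from compensated compactness \citep{tartar1979,fonseca1999}. Priors with matching moments come from \citet{lns1999} and \citet{cai2011}, and were used for the present question by \citet{liang2019a}.

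\subsection{Preliminaries}

Let $\Omega=\R^d/\mathbb Z^d$. Fix $\beta>0$ and $M>1$, and let $\cG_\beta$ be the set of probability densities on $\Omega$ with $\mathsf C^\beta$ H\"older norm at most $M$. Let
\[
\cA\phi=\sum_{|\alpha|=\gamma}a_\alpha\,\partial^\alpha\phi,
\qquad a(\xi)=\sum_{|\alpha|=\gamma}a_\alpha\,\xi^\alpha,
\qquad a_\alpha\in\R^N,
\]
and write $\cA^*$ for the formal adjoint. We make two assumptions.
\begin{itemize}
\item[(A1)] $a(\xi)\ne0$ for all $\xi\in\R^d\setminus\{0\}$, and the vectors $a(\xi)$ span $\R^N$.
\item[(A2)] $\eta:\R^N\to[0,\infty]$ is convex, even, lower semicontinuous and finite near $0$. Also $\eta(0)=0$, and $\eta(p)\to\infty$ as $|p|\to\infty$.
\end{itemize}
The spanning condition is a normalization, since $\cA\phi$ takes its values in the span. A unit vector of the form $e=a(\xi)$ is called a \emph{wave direction}. Let $\eta^*(v)=\sup_p\{v\cdot p-\eta(p)\}$. Define the \emph{degree} of the metric, and its exponent, by
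\begin{align}
k:=\begin{cases}
2&\text{if $\eta$ is a quadratic form},\\
\deg\eta^*&\text{if $N=1$ and $\eta^*$ is a polynomial on $\R$},\\
\infty&\text{otherwise},
\end{cases}
\qquad
\alpha_k:=\frac{\beta+\gamma}{2\beta+d-d/k}.
\end{align}
A finite degree is even. Unless stated otherwise, constants depend only on $d,\beta,M,\cA,\eta$, and $n$ is large.

\section{Optimal Rates for Estimating Adversarial Losses}

\begin{theorem}[Classification]\label{thm:main}
Let $\beta>0$ and $1\le\gamma<d/2$, and let $\cF$ be given by \eqref{eq:F} under {\rm(A1)} and {\rm(A2)}. Then
\begin{align}\label{eq:learn}
n^{-\alpha_\infty}\lesssim\cL_n\lesssim(n/\log n)^{-\alpha_\infty},
\end{align}
and the following hold.
\begin{itemize}
\item[\rm(a)] If $k<\infty$, then $\cR_n\asymp n^{-(\alpha_k\wedge1/2)}$, except that the upper bound has an extra factor $\log n$ when $\alpha_k=1/2$.
\item[\rm(b)] If $k=\infty$, then $\cR_n=n^{-\alpha_\infty+o(1)}$. If in addition
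\begin{align}\label{eq:growth}
\liminf_{|p|\to\infty}\eta(p)/|p|^q>0\quad\text{for some }q>1,
\end{align}
then $\cR_n\gtrsim n^{-\alpha_\infty}(\log n)^{-C}$. If $\eta$ takes the value $+\infty$, then $\cR_n\gtrsim n^{-\alpha_\infty}(\log n)^{\alpha_\infty-1}$.
\end{itemize}
Consequently, $\cR_n\lesssim n^{-c}\cL_n$ for some $c>0$ if and only if $k<\infty$.
\end{theorem}

\begin{remark}\label{rem:examples}
Take $\cA=\nabla$ with $d\ge3$, and let $\eta$ be zero on the unit ball of a norm and infinite outside it. This gives the Wasserstein-$1$ metric for an arbitrary ground norm. Part (b) proves the lower bound of \citet{liang2019a} for $\beta>0$, with the larger factor $(\log n)^{\alpha_\infty-1}$ in place of $\log\log n/\log n$. Taking $\cA=\nabla^\gamma$ gives the same conclusion for metrics of Zolotarev type.

For $\cA=\nabla^\gamma$ and $\eta(p)=\|p\|^q$ with $q\ge1$, the degree is finite only when $q=2$ and the norm comes from an inner product. For $\cA=\Delta$ and $\eta(p)=|p|^q$, it is finite exactly when $q\in\{2,4/3,6/5,\dots\}$.

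Equivalent metrics can therefore have different exponents. For $d\ge3$, the constraint $\int\|\nabla\phi\|_{\ell_2}^2\le1$ gives an easy metric and $\int\|\nabla\phi\|_{\ell_1}^2\le1$ a hard one. For $d\ge5$, the constraint $\int|\Delta\phi|^{4/3}\le1$ gives an easy metric and $\int|\nabla^2\phi|^{4/3}\le1$ a hard one, although the two are equivalent by the Calder\'on--Zygmund inequality.
\end{remark}

\begin{remark}
The exponent in \eqref{eq:learn} is the familiar one \citep{liang2018,singh2018a}, and part (a) extends the even-integer case of \citet{lns1999}. The main contribution is part (b), which shows that the family has no other easy members. We do not determine the exact logarithmic factors there.
\end{remark}

\subsection{Proof of the Lower Bound}

\paragraph{Step 1: critics and fluxes.}
For a bounded field $V:\Omega\to\R^N$, called a flux, put $D(V):=\sup_{\phi\in\cF}\int V\cdot\cA\phi$. This is a seminorm, and $d_\cF(f,g)=D(V)$ whenever $f-g=\cA^*V$. By (A2), $\eta(p)\ge c|p|-C$, and $\eta\le1$ on a ball around $0$. The first fact and Fenchel's inequality give
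\begin{align}\label{eq:flux}
D(V)\le C\|V\|_\infty,\qquad D(V)\le1+\int\eta^*(V).
\end{align}
The second fact and convexity give, for any field $Z$ and smooth $\phi$,
\begin{align}\label{eq:critic}
\int\eta(Z)\le1+\eps\ \text{ and }\ \|\cA\phi-Z\|_\infty\le\eps
\quad\Longrightarrow\quad\frac{\phi}{1+C\eps}\in\cF.
\end{align}

When $k<\infty$ there is a formula for the metric. If $\eta(p)=p^\top Bp$, let $T$ be the Fourier multiplier with symbol $\eta(a(2\pi\xi))^{1/2}$ and let $P(t)=t^2/4$. Otherwise $N=1$, and we let $T=\cA$ and $P=\eta^*$; here (A1) forces $\gamma$ to be even. In both cases $T$ is a self-adjoint bijection of the smooth mean-zero functions, and $\int\eta(\cA\phi)=\int P^*(T\phi)$. Put $u=T^{-1}(f-g)$. Then $d_\cF(f,g)$ is the supremum of $\int uz$ subject to $\int z=0$ and $\int P^*(z)\le1$. Since $z=0$ is strictly feasible, Lagrange duality gives
\begin{align}\label{eq:rho}
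d_\cF(f,g)=\rho(u):=\inf_{\lambda>0,\,c\in\R}\lambda A_u(\lambda,c),
\qquad A_u(\lambda,c):=1+\int P\Big(\frac{u-c}{\lambda}\Big).
\end{align}
The functional $\rho$ is a seminorm. Because $1+P(t)\asymp1+|t|^k$,
\begin{align}\label{eq:rhok}
A_u(\lambda,c)\asymp1+\lambda^{-k}\|u-c\|_k^k,\qquad\rho(u)\asymp\inf_c\|u-c\|_k.
\end{align}

\paragraph{Step 2: two composite hypotheses.}
We fix $g$ and place two priors on $f$. Let ${\rm TV}$ be the total variation distance between the two resulting laws of the sample. Suppose that, with probability tending to one, $d_\cF(f,g)\le x$ under the first prior and $d_\cF(f,g)\ge x+y$ under the second. If ${\rm TV}\le1/2$, then $\cR_n\gtrsim y$ \citep[Theorem 2.15]{tsybakov2009}.

Divide $\Omega$ into $m^d$ cubic cells of side $1/m$, indexed by $i\in\{0,\dots,m-1\}^d$. The first bound below is a form of the telescoping estimate of \citet{liang2019a}.

\begin{proposition}\label{prop:tv}
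Under each prior let $f=1+\sum_i\delta_i$, where the $\delta_i$ are independent, $\delta_i$ is supported in cell $i$, $\int\delta_i=0$ and $|\delta_i|\le m^{-\beta}$. Suppose that $\E[\delta_i(x_1)\cdots\delta_i(x_l)]$ is the same under both priors whenever $l\le K$. Put
\[
\sigma=nm^{-2\beta-d},\qquad S=\sum_{l>K}\sigma^l/l!.
\]
Then ${\rm TV}\le m^d\sqrt S$. If, under one of the priors, each $\delta_i$ vanishes identically with probability at least $w$, then also ${\rm TV}^2\le4m^dS/w$.
\end{proposition}

\begin{proof}
The cell labels of the observations have the same law for every $f$. Given the labels, different cells are independent. The $n_i$ points in cell $i$ have density $q_b=\E_b\prod_{r\le n_i}(1+\delta_i(x_r))$ with respect to the uniform law, where $b\in\{0,1\}$ indexes the prior. Expand the product over subsets of the points. Terms from different subsets are orthogonal, and subsets of size at most $K$ cancel in $q_0-q_1$. Hence
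\[
\|q_0-q_1\|_2^2\le4\sum_{l>K}\binom{n_i}{l}m^{-2\beta l}.
\]
Since $\E\binom{n_i}{l}\le(nm^{-d})^l/l!$, the right side has mean at most $4S$. The first claim follows from subadditivity of total variation over cells. For the second, $q_0+q_1\ge w$, so $\int(\sqrt{q_0}-\sqrt{q_1})^2\le\|q_0-q_1\|_2^2/w$. Squared Hellinger distance is also subadditive, and it dominates ${\rm TV}^2$.
\end{proof}

In particular, using $\sigma^l/l!\le(e\sigma/l)^l$,
\begin{align}\label{eq:logK}
{\rm TV}\to0\quad\text{if}\quad K=\lceil8\log n\rceil,\quad\sigma\le\log n,\quad m^d\lesssim n.
\end{align}

The next proposition supplies priors. Separation by a large ratio, as in (i), is also used in tolerant testing \citep{canonne2022}.

\begin{proposition}\label{prop:priors}
For all large $K$, each of the following is achieved by a pair of finitely supported laws $\pi_0,\pi_1$ with the same first $K$ moments.
\begin{itemize}
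\item[\rm(i)] Given $0<c_0\le C_0$, the laws live on $[-1,1]$ and $c_0\E_1|t|-C_0\E_0|t|\ge c/K$.
\item[\rm(ii)] Given a continuous $h:\R\to\R$ of polynomial growth that is not a polynomial, the laws live on $[-K^2,K^2]$ and $\E_1h-\E_0h\ge c$.
\end{itemize}
Here $c>0$ depends only on $c_0,C_0$ or on $h$.
\end{proposition}

\begin{proof}
For continuous $h_0,h_1$ on a compact interval, the minimax theorem gives
\[
\max_{\pi_0,\pi_1}\{\E_1h_1-\E_0h_0\}=\inf_{\deg F\le K}\{\max(h_1-F)+\max(F-h_0)\},
\]
where the laws range over pairs with $K$ matching moments. Carath\'eodory's theorem lets us take finite supports. After adding a constant to $F$, it suffices to bound from below any $\eps>0$ for which $h_1-\eps\le F\le h_0+\eps$.

For (i), take $h_1=c_0|t|$ and $h_0=C_0|t|$. Put $R(t)=(F(t)-F(0))/t$ and $t_0=4\eps/c_0$. We may assume $t_0\le1/(4K)$. For $t_0\le|t|\le1$ we have $c_0/2\le R(t)\operatorname{sgn}t\le2C_0$. Bernstein's inequality for polynomials gives $|R'|\le2K\|R\|_\infty$ on $[-1/2,1/2]$. Thus $\|R\|_\infty\le2C_0+\|R\|_\infty/2$, and then $c_0\le R(t_0)-R(-t_0)\le16C_0Kt_0$. So $\eps\gtrsim1/K$.

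For (ii), take $h_0=h_1=h$, and let $|h(t)|\le C(1+|t|)^r$ with $r$ an integer. Suppose that $\eps\to0$ along a sequence of $K$. Then $|F|\lesssim K^{2r}$ on $[-K^2,K^2]$. Repeated use of Bernstein's inequality gives $|F^{(2r+1)}|\lesssim1/K$ on $[-K^2/2,K^2/2]$. By Taylor's formula, $h$ is a locally uniform limit of polynomials of degree at most $2r$, a contradiction.
\end{proof}

\paragraph{Step 3: the cases that need one bump per cell.}
Choose $\Psi\in C_c^\infty((0,1)^d;\R^N)$ with $\Upsilon:=\cA^*\Psi\not\equiv0$. For $|\theta_i|\le1$ put $g=1$ and
\[
f_\theta=1+cm^{-\beta}\sum_i\theta_i\Upsilon(mx-i)=1+\cA^*V_\theta,
\qquad V_\theta=cm^{-\beta-\gamma}\sum_i\theta_i\Psi(mx-i).
\]
For small $c$, $f_\theta\in\cG_\beta$ and the perturbations obey the bound in Proposition~\ref{prop:tv}. The critics $c'm^{-\gamma}\sum_i\pm\Upsilon(mx-i)$ lie in $\cF$ for small $c'$, so
\begin{align}\label{eq:hamming}
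d_\cF(f_\theta,f_{\theta'})\gtrsim m^{-\beta-\gamma}\cdot m^{-d}\sum_i|\theta_i-\theta_i'|.
\end{align}
Assouad's lemma with $m\asymp n^{1/(2\beta+d)}$ now gives the lower bound in \eqref{eq:learn}. In the rest of this step the $\theta_i$ are i.i.d.\ under each prior.

\emph{Finite degree.} Comparing $f=1$ with $f=1+cn^{-1/2}\cos2\pi x_1$ gives $\cR_n\gtrsim n^{-1/2}$. For the rate $n^{-\alpha_k}$ when $k=2$, compare $\theta=0$ with uniform signs. By \eqref{eq:hamming} the separation is $\gtrsim m^{-\beta-\gamma}$.

If $k\ge4$, then $N=1$. Take $\int\Psi=0$, so that $u=V_\theta$. By \eqref{eq:rhok},
\[
d_\cF(f_\theta,1)\asymp m^{-\beta-\gamma}\Big(m^{-d}\sum_i|\theta_i|^k\Big)^{1/k}.
\]
For small $b>0$, consider the divided difference on the nodes $0,b,\dots,(k-1)b,1$. Its normalized positive and negative parts are laws with $k-1$ matching moments. One gives mass $\gtrsim b^{k-1}$ to the point $1$, and the other lives on $[0,kb]$. Their $k$-th moments have ratio $\gtrsim1/b$. For a small fixed $b$, the law of large numbers again gives separation $\gtrsim m^{-\beta-\gamma}$.

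In both cases one of the laws has an atom at $0$. Take $m=\lceil Cn^{1/(2\beta+d-d/k)}\rceil$ with $C$ large. Proposition~\ref{prop:tv} gives ${\rm TV}^2\lesssim m^d\sigma^k$, which is as small as we wish. Hence $\cR_n\gtrsim n^{-\alpha_k}$.

\emph{Penalties that take the value $+\infty$.} The domain of $\eta$ is a proper symmetric convex subset of $\R^N$. So there is $v_*\ne0$ such that $|v_*\cdot p|$ is bounded on it. Take $\Psi$ to be $v_*$ times a nonzero scalar bump. Then $\Upsilon\not\equiv0$, because $v_*\cdot a$ is a nonzero polynomial. Every $\phi\in\cF$ has $|v_*\cdot\cA\phi|\le C$. Together with \eqref{eq:hamming}, this gives constants $c_0,C_0>0$ such that
\[
c_0\,m^{-d}\sum_i|\theta_i|\le m^{\beta+\gamma}d_\cF(f_\theta,1)\le C_0\,m^{-d}\sum_i|\theta_i|.
\]
Use Proposition~\ref{prop:priors}(i) with $K=\lceil8\log n\rceil$, and let $m=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. The averages fluctuate by $O(m^{-d/2})=o(1/K)$. By \eqref{eq:logK}, $\cR_n\gtrsim m^{-\beta-\gamma}/K$. This proves the lower bounds in (b) for such penalties.

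\paragraph{Step 4: rigidity.}
For the rest of the lower bound, $\eta$ is finite everywhere. For $p\in\R^N$ and a wave direction $e$, define the \emph{line conjugate}
\begin{align}
h_{p,e}(t):=\sup_{s\in\R}\{st-\eta(p+se)\}\in(-\infty,\infty].
\end{align}

\begin{proposition}\label{prop:rigid}
Let $N\ge2$. If $h_{p,e}$ is a polynomial on $\R$ for every $p$ and every wave direction $e$, then $\eta$ is a quadratic form.
\end{proposition}

\begin{proof}
We first select directions. Each $h_{0,e}$ is even, convex and nonconstant. It therefore has an even degree $r_e\ge2$, and $\eta(se)\asymp|s|^{r_e/(r_e-1)}$ for large $|s|$. Let $r=\min_er_e$. Since the wave directions span $\R^N$, convexity gives
\begin{align}\label{eq:etagrowth}
\eta(p)\le C(1+|p|)^{r/(r-1)}.
\end{align}
Let $U$ be the span of the wave directions with $r_e>r$. On $U$ the same argument gives $\eta(p)=o(|p|^{r/(r-1)})$, so $U\ne\R^N$. The image of $a$ is not covered by finitely many proper subspaces. Indeed, each $v\cdot a$ with $v\ne0$ is a nonzero polynomial, and so is any finite product of them. We can thus choose wave directions $e_0,e_1,\dots,e_N$ outside $U$ such that $e_1,\dots,e_N$ is a basis and
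\[
e_0=\sum_{l=1}^Nb_le_l\qquad\text{with all }b_l\ne0.
\]
Each of these directions has $r_e=r$.

Fix one of them, call it $e$, and write $h_p=h_{p,e}$. For fixed $t$ the map $p\mapsto h_p(t)$ is concave, being the supremum over $s$ of a jointly concave function of $(p,s)$. Hence
\[
-\eta(p)\le h_p(t)\le2h_0(t)-h_{-p}(t)\le2h_0(t)+\eta(p).
\]
It follows that $h_p(t)=\sum_{j\le r}c_j(p)t^j$. Put $t_p=(1+|p|)^{1/(r-1)}$. By \eqref{eq:etagrowth}, $|h_p|\le Ct_p^r$ on $[-t_p,t_p]$, and therefore
\begin{align}\label{eq:coeff}
|c_j(p)|\le C(1+|p|)^{(r-j)/(r-1)}.
\end{align}

We claim that $c_j$ is constant for every $j\ge2$. Argue downward from $j=r$. If the higher coefficients are constant, then
\[
c_j(p)=\lim_{t\to+\infty}t^{-j}\Big(h_p(t)-\sum_{l>j}c_lt^l\Big)
\]
is concave. By \eqref{eq:coeff} it grows sublinearly, so it is constant. This proves the claim.

Since $c_0(0)=c_1(0)=0$, we are left with $h_p(t)=h_0(t)+c_1(p)t+c_0(p)$. Letting $t\to\pm\infty$ shows that $c_1$ and $-c_1$ are both concave, so $c_1$ is linear. Conjugating back,
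\[
\eta(p+se)=h_0^*\big(s-c_1(p)\big)-c_0(p).
\]
The function $h_0^*$ is differentiable, and its derivative is the inverse of $h_0'$. Thus, for $l=0,\dots,N$,
\[
\partial_{e_l}\eta(p)=F_l\big(\ell_l(p)\big),
\]
where $\ell_l$ is a linear form and $F_l$ is continuous, strictly increasing and zero at $0$.

A convex function with partial derivatives along a basis is differentiable. The forms $\ell_1,\dots,\ell_N$ are linearly independent: otherwise $\nabla\eta$ would vanish on a line through $0$, contrary to (A2). Use $x_l=\ell_l(p)$ as coordinates and write $\ell_0=\sum_{l\ge1}b_l'x_l$. The identity $\partial_{e_0}=\sum_lb_l\partial_{e_l}$ becomes
\[
F_0\Big(\sum_{l=1}^Nb_l'x_l\Big)=\sum_{l=1}^Nb_lF_l(x_l).
\]
On the axes this reads $F_0(b_l'x)=b_lF_l(x)$, so every $b_l'$ is nonzero. Since $N\ge2$, $F_0$ is additive, and hence linear. Then every $F_l$ is linear, and so is $\nabla\eta$.
\end{proof}

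If $N=1$, then $h_{0,e}=\eta^*$. So whenever $k=\infty$ we can fix $p$ and a wave direction $e=a(\xi)$ such that $h:=h_{p,e}$ is not a polynomial on $\R$. They stay fixed in Steps 5--7.

\paragraph{Step 5: matching moments along a line.}

\begin{proposition}\label{prop:cert}
For every large $K$ there are a number $H\ge2$, a finitely supported law $\pi_0$ of $v\in\R^N$, and a finitely supported law $\pi_1$ of $(t,s)\in\R^2$ with the following properties. Under $\pi_0$, write $t=v\cdot e$.
\begin{itemize}
\item[\rm(i)] The first $K$ moments of $t$ agree under $\pi_0$ and $\pi_1$, and $\E_1s=0$.
\item[\rm(ii)] On the supports, $|t|$, $|s|$, $|v|$, $\eta(p+se)$ and $\eta^*(v)$ are at most $H$.
\item[\rm(iii)] $\Lambda:=\E_1[st-\eta(p+se)]-\E_0[\eta^*(v)-p\cdot v]\ge1/H$.
\end{itemize}
Under \eqref{eq:growth} one can take $H\le K^C$.
\end{proposition}

\begin{proof}
Let $I$ be the interior of $\{h<\infty\}$. It contains $0$ by (A2). For $t\in I$ the supremum defining $h(t)$ is attained at some $s(t)$. By the chain rule for subdifferentials, there is $v(t)\in\partial\eta(p+s(t)e)$ with $v(t)\cdot e=t$. Fenchel's equality gives
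\begin{align}\label{eq:fenchel}
h(t)=s(t)t-\eta(p+s(t)e)=\eta^*(v(t))-p\cdot v(t).
\end{align}

Assume \eqref{eq:growth}. Then $I=\R$, and $h(t)$ and $s(t)$ grow polynomially. So does $v(t)$, because $\eta^*(v)-p\cdot v\ge|v|-\max_{|z-p|\le1}\eta(z)$. By \eqref{eq:fenchel}, so do the remaining quantities in (ii). Take the laws of $t$ from Proposition~\ref{prop:priors}(ii), and set $v=v(t)$ under $\pi_0$ and $s=s(t)$ under $\pi_1$. Then $\Lambda\ge c$.

Without \eqref{eq:growth} there are two cases. If $h$ is not a polynomial on $I$, some divided difference of $h$ on $K+2$ nodes in $I$ is nonzero. Its normalized positive and negative parts, suitably labeled, give $\Lambda>0$. If $h$ is a polynomial on $I$, then $I\ne\R$, so $h(t_*)=\infty$ for some $t_*$. Use the divided difference on $t_*$ and $K+1$ nodes in $I$, and let $\pi_1$ be the part containing $t_*$. Then choose the value of $s$ at $t_*$ so that $\Lambda>0$. All supports are finite, so some $H$ works.

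It remains to center $s$. Let $\bar s=\E_1s$, $s_0=-\operatorname{sgn}\bar s$ and $v_0\in\partial\eta(p+s_0e)$. Mix $\pi_0$ with the atom $v_0$, and $\pi_1$ with the atom $(v_0\cdot e,s_0)$, giving the atom weight $|\bar s|/(1+|\bar s|)$ in each case. Now (i) holds. The two atoms contribute equally to the two terms in (iii), so $\Lambda$ is only divided by $1+|\bar s|$.
\end{proof}

\paragraph{Step 6: thin layers.}
Across thin layers normal to $\xi$, the field $\cA\phi$ can vary freely in the direction $e$. Variations of a flux orthogonal to $e$ have almost no effect on the metric. The next proposition gives both facts, with uniform errors.

\begin{proposition}\label{prop:layers}
For every large integer $L$ there are smooth functions $\omega_j,\zeta_j$, $1\le j\le L$, supported in $[1/L,1-1/L]^d$, with the following properties. The $\omega_j$ take values in $[0,1]$, have disjoint supports, and satisfy $|\{\omega_j=1\}|\ge(1-C/L)/L$. With $\bar\omega=L^{-1}\sum_j\omega_j$,
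\[
\|\cA\zeta_j-(\omega_j-\bar\omega)e\|_\infty\le CL^{-2},\qquad\|\nabla\cA\zeta_j\|_\infty\le CL^5.
\]
For every vector $w\perp e$, the field $W_j[w]:=(e\cdot\cA\zeta_j)\,w-(w\cdot\cA\zeta_j)\,e$ satisfies
\[
\cA^*W_j[w]=0,\qquad\|W_j[w]-(\omega_j-\bar\omega)w\|_\infty\le C|w|L^{-2}.
\]
\end{proposition}

\begin{proof}
Let $\chi$ be a $[0,1]$-valued cutoff supported in $[1/L,1-1/L]^d$ and equal to one on $[2/L,1-2/L]^d$, with $|\nabla^l\chi|\le C_lL^l$. Let $b_j:\R\to[0,1]$ be smooth, $1$-periodic and supported in $((j-1)/L,j/L)$ modulo one. Choose it equal to one on an interval of length $1/L-1/L^2$, with $|b_j'|\le CL^2$. Let $B_j$ be the periodic mean-zero solution of $B_j^{(\gamma)}=b_j-L^{-1}\sum_lb_l$. Its derivatives of orders $0,\dots,\gamma$ are bounded by one. Put
\[
\omega_j(x)=\chi(x)\,b_j(L^3\xi\cdot x),\qquad\zeta_j(x)=L^{-3\gamma}\chi(x)\,B_j(L^3\xi\cdot x).
\]
The measure bound follows by integrating first in a coordinate along which $\xi$ is nonzero. In the Leibniz expansion of $\cA\zeta_j$, the term with no derivative on $\chi$ is $(\omega_j-\bar\omega)a(\xi)$. A term with $l\ge1$ derivatives on $\chi$ is $O(L^{-2l})$. One more derivative gives the bound $CL^5$. Finally, $\cA^*W_j[w]=0$ because the scalar operators $e\cdot\cA$ and $w\cdot\cA$ commute. The estimate for $W_j[w]$ follows from the one for $\cA\zeta_j$.
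\end{proof}

\paragraph{Step 7: assembling the hard instances.}
Take $K,H,\pi_0,\pi_1$ from Proposition~\ref{prop:cert}. In both applications below, $H\le(\log n)^C$ and $m$ is of the order of a fixed positive power of $n$. Put
\[
L=\lceil(H\log n)^{16}\rceil,\qquad\eps=HL^{-1/4},\qquad\bar v=\E_0v,\qquad\bar t=\bar v\cdot e.
\]
Note that $H\eps=o(H^{-2})$.

\emph{The background.} Write $p=\sum_lc_la(\xi_l)$. The operator $\cA$ maps the polynomial $\sum_lc_l(\xi_l\cdot x)^\gamma/\gamma!$ to the constant $p$. Cutting off, rescaling and translating gives a fixed $\phi_0\in C_c^\infty((0,1)^d)$ with $\cA\phi_0=p$ on a cube $Q_0$ and $\int\eta(\cA\phi_0)\le1/2$. Fix a nonzero $\phi_1\in C_c^\infty((0,1)^d)$ whose support is disjoint from that of $\phi_0$.

Let $Q\subset Q_0$ be a union of cells with $c/H\le|Q|\le1/(4H)$. By the intermediate value theorem there is $\lambda=O(1)$ such that $Z_0:=\cA(\phi_0+\lambda\phi_1)$ satisfies
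\begin{align}\label{eq:budget}
\int_{Q^c}\eta(Z_0)+|Q|\,\E_1\eta(p+se)=1.
\end{align}
Let $V_0=\bar v$ on $Q$. Off $Q$, let $V_0$ be the element of $\partial\eta(Z_0)$ of least norm. There it is measurable and $O(1)$, and $V_0\cdot Z_0=\eta(Z_0)+\eta^*(V_0)$.

\emph{The priors.} For each cell $i$ in $Q$, let $\omega_{ij}(x)=\omega_j(mx-i)$. Under prior $b\in\{0,1\}$, attach an independent draw from $\pi_b$ to every pair $(i,j)$, and put
\[
G=V_0+\sum_{i,j}(t_{ij}-\bar t)\,\omega_{ij}\,e.
\]
Let $\varphi$ be a standard even nonnegative mollifier of radius $r=1/(mL^7)$, and let $\tau=cr^{\beta+\gamma}/H$. Define
\[
f=1+\tau\cA^*\big((G-V_0)*\varphi\big),\qquad g=1-\tau\cA^*(V_0*\varphi).
\]
Both $G$ and $V_0$ are $O(H)$. For small $c$ it follows that $f,g\in\cG_\beta$ and $|f-1|\le m^{-\beta}$. The density $g$ is the same under both priors. The part of $f-1$ coming from cell $i$ is supported in that cell, has integral zero, and is linear in $(t_{ij}-\bar t)_j$. So Proposition~\ref{prop:tv} applies with this $K$. Moreover,
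\[
d_\cF(f,g)=\tau D(G*\varphi).
\]

By Hoeffding's inequality, an average of $L$ independent variables of size $O(H)$ is within $\eps$ of its mean, except with probability $2e^{-c\sqrt L}$. We use this in every cell for the coordinates of $v$ and for $\eta^*(v)$ under prior $0$, and for $t$, $s$, $st/H$ and $\eta(p+se)$ under prior $1$. The total failure probability tends to zero, and we work on the good event. In each cell, the relative volumes of the sets $\{\omega_{ij}=1\}$ differ from $1/L$ by $O(1/L)$ in total. Integrals over a cell can thus be replaced by averages over $j$. Put
\[
x_0:=1+\int_{Q^c}\eta^*(V_0)+|Q|\,\E_0\eta^*(v)=O(1).
\]

\emph{Prior $0$: a cheap flux.} Let $V=V_0+\sum_{i,j}(v_{ij}-\bar v)\omega_{ij}$. Then $V-G=\sum_{i,j}w_{ij}\omega_{ij}$, where the $w_{ij}$ are orthogonal to $e$ and have cell averages $O(\eps)$. By Proposition~\ref{prop:layers}, the field $\sum_{i,j}W_j[w_{ij}](mx-i)$ is annihilated by $\cA^*$ and is uniformly within $O(\eps)$ of $V-G$. By \eqref{eq:flux} and Jensen's inequality,
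\[
D(G*\varphi)\le D(V*\varphi)+O(\eps)\le1+\int\eta^*(V)+O(\eps).
\]
On $\{\omega_{ij}=1\}$ we have $V=v_{ij}$. On the rest of $Q$, convexity gives $0\le\eta^*(V)\le H$. Therefore
\begin{align}\label{eq:low}
D(G*\varphi)\le x_0+O(\eps).
\end{align}

\emph{Prior $1$: a good critic.} Let
\[
Z=Z_0+\sum_{i,j}s_{ij}\omega_{ij}e,\qquad
\phi=\phi_0+\lambda\phi_1+m^{-\gamma}\sum_{i,j}s_{ij}\zeta_j(mx-i).
\]
Since $\E_1s=0$, Proposition~\ref{prop:layers} gives $\|\cA\phi-Z\|_\infty=O(\eps)$. On $Q$, convexity gives $\eta(Z)\le H$, so \eqref{eq:budget} yields $\int\eta(Z)\le1+O(\eps)$. By \eqref{eq:critic}, $\phi/(1+C\eps)\in\cF$. The Lipschitz constant of $\cA\phi$ is $O(HmL^6)$, so convolution with $\varphi$ changes $\cA\phi$ by $O(H/L)$. Hence
\begin{align*}
\int(G*\varphi)\cdot\cA\phi
&=\int G\cdot Z+O(H\eps)\\
&=\int_{Q^c}V_0\cdot Z_0+|Q|\,\E_1\big[(\bar v+(t-\bar t)e)\cdot(p+se)\big]+O(H\eps)\\
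&=\int_{Q^c}\big(\eta(Z_0)+\eta^*(V_0)\big)+|Q|\big(p\cdot\bar v+\E_1[st]\big)+O(H\eps)\\
&=x_0+|Q|\Lambda+O(H\eps).
\end{align*}
The third line uses $\E_1s=0$ and $\E_1t=\bar t$. The last uses \eqref{eq:budget}. Since $x_0+|Q|\Lambda=O(H)$, dividing by $1+C\eps$ gives
\begin{align}\label{eq:high}
D(G*\varphi)\ge x_0+|Q|\Lambda-O(H\eps).
\end{align}

\emph{Conclusion.} We have $|Q|\Lambda\gtrsim H^{-2}$ and $H\eps=o(H^{-2})$. By \eqref{eq:low} and \eqref{eq:high}, the two priors separate $d_\cF(f,g)$ by at least
\[
c\,\tau H^{-2}\gtrsim m^{-\beta-\gamma}(H\log n)^{-C}.
\]
Under \eqref{eq:growth}, take $K=\lceil8\log n\rceil$ and $m=\lceil n^{1/(2\beta+d)}\rceil$. Then $H\le K^C$, and \eqref{eq:logK} gives $\cR_n\gtrsim n^{-\alpha_\infty}(\log n)^{-C}$.

In general, fix $\varkappa\in(0,1)$ and a large integer $K\ge6/\varkappa$, so that $H$ does not depend on $n$. Take $m=\lceil n^{(1+\varkappa)/(2\beta+d)}\rceil$. Then $\sigma\le n^{-\varkappa}$ and ${\rm TV}\lesssim n^{2-\varkappa K/2}\to0$. Thus $\cR_n\ge n^{-(1+\varkappa)\alpha_\infty-o(1)}$. As $\varkappa$ is arbitrary, all the lower bounds are proved.\qed

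\begin{remark}
All fluxes and critics used for part (b) have compact support in $(0,1)^d$. Its lower bounds therefore also hold on the cube $[0,1]^d$, with no boundary condition on the critics. In every lower bound $g$ may be known to the statistician. With unequal sample sizes, Theorem~\ref{thm:main} thus holds with $n$ equal to the smaller one.
\end{remark}

\subsection{Proof of the Upper Bound}

Consider a Fourier multiplier that is smooth away from the origin and homogeneous of degree $-\gamma$. Split it, on the nonzero frequencies, by a smooth dyadic partition of unity. The resulting kernels $\kappa_j$, $j\ge0$, satisfy the standard Littlewood--Paley bounds
\begin{align}\label{eq:LP}
\|\kappa_j\|_r\lesssim2^{j(d-d/r-\gamma)}\quad(1\le r\le\infty),
\qquad\|\kappa_j*f\|_\infty\lesssim2^{-j(\beta+\gamma)}\quad(f\in\cG_\beta).
\end{align}

\paragraph{Learning the density.}
By (A1), a constant multiple of $a(\xi)/|a(\xi)|^2$ is such a multiplier, and it is a right inverse of $\cA^*$ on mean-zero functions. Let $\widehat f$ be one plus the dyadic pieces $j\le J$ of the empirical measure $\widehat\mu$. By \eqref{eq:flux},
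\[
d_\cF(\widehat f,f)\lesssim\sum_{j\le J}\|\kappa_j*(\widehat\mu-f)\|_\infty+2^{-J(\beta+\gamma)}.
\]
Take $2^J\asymp(n/\log n)^{1/(2\beta+d)}$. The $j$-th term is the supremum of a trigonometric polynomial of degree $O(2^j)$, so it is comparable to a maximum over $O(2^{jd})$ grid points. Bernstein's concentration inequality and \eqref{eq:LP} bound its mean by $C2^{j(d/2-\gamma)}\sqrt{(\log n)/n}$. Summing gives the upper bound in \eqref{eq:learn}. Replacing $\widehat f$ by a nearly closest element of $\cG_\beta$ costs only a constant factor. Since $\cR_n\le2\cL_n$, part (b) is complete.

\paragraph{Finite degree: estimating the moments.}
Let $k<\infty$, and let the $\kappa_j$ now be the kernels of $T^{-1}$. Put
\[
\kappa=\sum_{j\le J}\kappa_j,\qquad u_J=\kappa*(f-g),\qquad
\delta=n^{-1/2}\sum_{j\le J}2^{j((d-d/k)/2-\gamma)}.
\]
By \eqref{eq:rho}, \eqref{eq:rhok} and \eqref{eq:LP}, $|d_\cF(f,g)-\rho(u_J)|\lesssim2^{-J(\beta+\gamma)}$.

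The random functions $U_i(x)=\kappa(x-X_i)-\kappa(x-Y_i)$ are i.i.d.\ with mean $u_J$. Their covariance $\Sigma(x,y)$ is bounded in absolute value by $C\int|\kappa(x-z)\kappa(y-z)|\,dz+C\|\kappa\|_1^2$. Young's inequality with $2/r=1+1/k$ gives
\begin{align}\label{eq:Sigma}
\|\Sigma\|_{L^k(\Omega^2)}\lesssim\|\kappa\|_r^2\lesssim n\delta^2.
\end{align}
Define a linear functional $\widehat I$ on polynomials of degree at most $k$ by $\widehat I(1)=1$ and
\[
\widehat I(t^l)=\binom nl^{-1}\sum_{i_1<\dots<i_l}\int U_{i_1}(x)\cdots U_{i_l}(x)\,dx.
\]
Let $\Xi_j(x)$ be the average of the products of $j$ distinct centered variables $U_i(x)-u_J(x)$. Expanding around $u_J$ gives
\[
\widehat I(F)-\int F(u_J)=\sum_{j=1}^k\frac1{j!}\int F^{(j)}(u_J)\,\Xi_j,
\qquad\E[\Xi_j(x)\Xi_j(y)]=\binom nj^{-1}\Sigma(x,y)^j.
\]
By H\"older's inequality on $\Omega^2$ and \eqref{eq:Sigma}, the $j$-th term has second moment at most $C\delta^{2j}\|F^{(j)}(u_J)\|_{k/(k-j)}^2$.

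For $v\in C(\Omega)$ define
\[
\|F\|_{(v)}:=\sum_{j=1}^k\delta^j\|F^{(j)}(v)\|_{k/(k-j)},
\qquad
\Gamma(v):=\sup_{\|F\|_{(v)}\le1}\Big|\widehat I(F)-\int F(v)\Big|.
\]
The first expression is a norm on the $k$-dimensional space of polynomials of degree at most $k$ modulo constants. Choose an Auerbach basis for $\|\cdot\|_{(u_J)}$, that is, a basis of unit vectors whose coordinate functionals have norm one. Applying the second moment bound to its $k$ elements gives $\E\,\Gamma(u_J)\le C$.

The function $\Gamma$ is continuous on $C(\Omega)$. So we can choose $\widehat u$ measurably from a countable dense set with $\Gamma(\widehat u)\le\inf\Gamma+1$. The estimator is $\widehat T=\rho(\widehat u)$.

\paragraph{Finite degree: from moments to the metric.}
Put $\bar\Gamma=\Gamma(u_J)+1$. For $\lambda\ge\delta$ and $F(t)=P((t-c)/\lambda)$, \eqref{eq:rhok} gives $\|F\|_{(v)}\le C_1(\delta/\lambda)A_v(\lambda,c)$ for every $v$, with a constant $C_1\ge1$. Let $v,v'$ denote $u_J,\widehat u$ in either order. Then
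\begin{align}\label{eq:compare}
|A_v(\lambda,c)-A_{v'}(\lambda,c)|\le\frac{C_1\bar\Gamma\delta}{\lambda}\big(A_v(\lambda,c)+A_{v'}(\lambda,c)\big).
\end{align}

If $v$ is not constant, the infimum defining $\rho(v)$ is attained at some $(\lambda_0,c)$. By \eqref{eq:rhok},
\[
\lambda_0A_v(\lambda_0,c)=\rho(v)\lesssim\|v-c\|_k\lesssim\lambda_0A_v(\lambda_0,c)^{1/k},
\]
so $A_v(\lambda_0,c)\le C$. Put $\lambda=\lambda_0+2C_1\bar\Gamma\delta$. Both $P(x/\lambda)$ and $\lambda P(x/\lambda)$ are nonincreasing in $\lambda$. Hence
\[
A_v(\lambda,c)\le C,\qquad\lambda A_v(\lambda,c)\le\rho(v)+2C_1\bar\Gamma\delta.
\]
If $v$ is constant, the same bounds hold with $\lambda_0=0$ and $c=v$. Now \eqref{eq:compare} gives first $A_{v'}(\lambda,c)\le3A_v(\lambda,c)$, and then
\[
\rho(v')\le\lambda A_{v'}(\lambda,c)\le\lambda A_v(\lambda,c)+4C_1\bar\Gamma\delta A_v(\lambda,c)\le\rho(v)+C\bar\Gamma\delta.
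\]
Thus $|\rho(\widehat u)-\rho(u_J)|\le C\bar\Gamma\delta$, and
\[
\E|\widehat T-d_\cF(f,g)|\lesssim2^{-J(\beta+\gamma)}+n^{-1/2}\sum_{j\le J}2^{j((d-d/k)/2-\gamma)}.
\]
Take $2^J\asymp n^{1/(2\beta+d-d/k)}$. The right side is $O(n^{-\alpha_k})$ if $\alpha_k<1/2$, is $O(n^{-1/2}\log n)$ if $\alpha_k=1/2$, and is $O(n^{-1/2})$ if $\alpha_k>1/2$. This proves (a).

Finally, $\gamma<d/2$ implies $\alpha_\infty<\alpha_k\wedge1/2$ for every finite $k$. The last assertion of Theorem~\ref{thm:main} follows from (a), (b) and \eqref{eq:learn}.\qed

\begin{thebibliography}{99}

\bibitem[Adler and Lunz(2018)]{adler2018}
J.~Adler and S.~Lunz (2018). Banach Wasserstein GAN. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Aiyer et~al.(2026)]{aiyer2026}
S.~Aiyer, Y.~Mansour, S.~Moran and H.~Shao (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

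\bibitem[Bickel and Ritov(1988)]{bickel1988}
P.~J. Bickel and Y.~Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

\bibitem[Canonne et~al.(2022)]{canonne2022}
C.~L. Canonne, A.~Jain, G.~Kamath and J.~Li (2022). The price of tolerance in distribution testing. \emph{Conference on Learning Theory}.

\bibitem[Fonseca and M\"uller(1999)]{fonseca1999}
I.~Fonseca and S.~M\"uller (1999). $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures. \emph{SIAM Journal on Mathematical Analysis} 30, 1355--1390.

\bibitem[Goldenshluger and Lepski(2020)]{gl2020}
A.~Goldenshluger and O.~V. Lepski (2020). Minimax estimation of norms of a probability density, I and II. arXiv:2008.10979 and arXiv:2008.10987.

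\bibitem[Han et~al.(2020)]{han2020}
Y.~Han, J.~Jiao and R.~Mukherjee (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields} 177, 1243--1294.

\bibitem[Lepski et~al.(1999)]{lns1999}
O.~Lepski, A.~Nemirovski and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

\bibitem[Liang(2018)]{liang2018}
T.~Liang (2018). How well generative adversarial networks learn distributions. arXiv:1811.03179.

\bibitem[Liang(2019a)]{liang2019a}
T.~Liang (2019a). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.

\bibitem[Liang(2019b)]{liang2019b}
T.~Liang (2019b). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.

\bibitem[Mroueh et~al.(2018)]{mroueh2018}
Y.~Mroueh, C.-L. Li, T.~Sercu, A.~Raj and Y.~Cheng (2018). Sobolev GAN. \emph{International Conference on Learning Representations}.

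\bibitem[Niles-Weed and Rigollet(2022)]{nwr2022}
J.~Niles-Weed and P.~Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28, 2663--2688.

\bibitem[Singh et~al.(2018a)]{singh2018a}
S.~Singh, A.~Uppal, B.~Li, C.-L. Li, M.~Zaheer and B.~P\'oczos (2018a). Nonparametric density estimation under adversarial losses. arXiv:1805.08836.

\bibitem[Singh et~al.(2018b)]{singh2018b}
S.~Singh, B.~K. Sriperumbudur and B.~P\'oczos (2018b). Minimax estimation of quadratic Fourier functionals. arXiv:1803.11451.

\bibitem[Tartar(1979)]{tartar1979}
L.~Tartar (1979). Compensated compactness and applications to partial differential equations. In \emph{Nonlinear Analysis and Mechanics: Heriot--Watt Symposium IV}, 136--212. Pitman.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

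\end{document}
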